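# SHARP RELAXATION BOUNDS FOR HYBRID STEEPEST DESCENT WITH DEMICONTRACTIVE MAPPINGS AND PRODUCTS OF PROXIMAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hybrid steepest-descent scheme in which demiclosed η-demicontractive mappings act after a product of K ≥ 2 averaged operators, and the whole composition is relaxed with a parameter γ. All the operators have a common fixed point. When the K factors are proximal mappings, the full range 0 < γ < 1 − η gives strong convergence for η ≤ 1/K. For η > 1/K, a planar example defeats every choice of parameters. When the factors are convex gradient steps, an explicit arctangent formula gives the largest η for which the full range is valid. When proximal mappings are mixed with arbitrary averaged operators, we find the critical relaxation in closed form. These results determine, up to the critical value itself, the relaxation range of a scheme of Arfat, Khan and Kumam for split equilibrium problems. Split minimization admits a strictly larger range if the resolvent parameters are nondecreasing, and oscillating parameters can remove this gain entirely.

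**Key Words and Phrases:** Hybrid steepest descent, demicontractive mapping, proximal mapping, split equilibrium problem, Moreau envelope, sharp bound, counterexample.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $\Phi:\mathcal H\to\mathbb R$ has a Lipschitz and strongly monotone gradient $\Phi'$. Yamada's hybrid steepest-descent method [16] minimizes $\Phi$ over the fixed points of a nonexpansive mapping. Maingé [11] treated an $\eta$-demicontractive mapping $S$ by passing to its relaxation $(1-\gamma)I+\gamma S$. The natural range for this relaxation, known from Măruşter's work on the Mann iteration [12], is
$$0<\gamma<1-\eta. \tag{1.1}$$

Arfat, Khan and Kumam [1] added a split equilibrium constraint. Let $\ell:\mathcal H\to\mathcal H_2$ be bounded, linear and nonzero. Let $G_1,G_2$ be monotone bifunctions on closed convex sets $\mathcal D\subset\mathcal H$ and $Q\subset\mathcal H_2$, with equilibrium sets $EP(G_i)$ and resolvents $T^{G_i}_m$. To minimize $\Phi$ over the common fixed points of $S_1,\dots,S_N$ in $EP(G_1)\cap\ell^{-1}EP(G_2)$, they proposed
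$$\begin{cases}x_n=t_n-\alpha_n\Phi'(t_n),\\ y_n=T^{G_1}_{m_n}\big(I-h\ell^*(I-T^{G_2}_{m_n})\ell\big)x_n,\\ t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_{j=1}^N\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n.\end{cases} \tag{1.2}$$
Their Theorem 3.4 asserts strong convergence for $\gamma_n\in(0,\frac12)$ and every $\eta<1$. The last line of (1.2) returns to $x_n$ rather than $y_n$, so the operator being relaxed is a composition. As we shall see, this forces a restriction on $\eta$.

The standard tool for such compositions is the calculus of averaged operators. Give the *weight* $a$ to an $a/(1+a)$-averaged operator, so that a resolvent has weight 1. Weights add under composition [7]. If $T$ has weight $A$, shares a fixed point with $S$, and $\eta(A+1)<1$, then $ST$ is $\eta/(1-\eta A)$-demicontractive. This was proved by Cegielski [4], after the versions for conically averaged operators in [2, 9]; see also [5]. It yields the range
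$$\eta<\frac1{A+1},\qquad 0<\gamma<1-\frac{\eta}{1-\eta A}. \tag{1.3}$$
The constant of the composition is optimal even for relaxed projections [4, Theorem 3.6 and its proof], so this calculus cannot give more.

For two operators, convexity is known to help. Nilsson, Åkerman and Giselsson [13] found the exact relaxation range of Douglas–Rachford splitting with unequal step sizes when the first operator is a subdifferential. Santamaria [15] settled the opposite order. In our terms, [13] includes the range (1.1) for a single proximal factor of weight $1/\eta$, and it needs no common fixed point. The scheme (1.2) has two factors in front of $S_j$, however, and a product of proximal mappings is in general not a gradient. This leads to the following question.

*How far beyond (1.3) can one go when several factors precede the demicontractive mappings, and some or all of them come from convex functions?*

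We consider $K\ge2$ factors with weights $a_1,\dots,a_K$ and total weight $A$, under Assumption 2.2 below. A factor is called *proximal* if it is a relaxed proximal mapping, which includes convex gradient steps. Let $b$ be the total weight of the other factors, and let $\gamma^*$ be the critical relaxation of Definition 2.3. We prove the following.

**(I)** Suppose that there is at most one proximal factor, or that the last one has weight at least 1. Then
$$\gamma^*=1-\frac{\eta}{1-\eta b}\quad\text{if }\eta A\le1\text{ and }\eta(b+1)<1,$$
and $\gamma^*=0$ otherwise (Theorem 4.5). Thus the proximal factors do not reduce the relaxation range at all until $\eta A$ exceeds 1.

**(II)** Suppose that all the factors are proximal, with arbitrary weights. Then $\gamma^*=1-\eta$ if and only if $\eta\le\eta^*$, where
$$\eta^*=\inf_{0<\Theta(\psi)\le\pi/2}\frac{\sin\psi}{\sin\Theta(\psi)},\qquad \Theta(\psi)=\sum_{k=1}^K\arctan(a_k\tan\psi),\quad 0<\psi<\frac\pi2. \tag{1.4}$$
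Moreover $\eta^*\le1/A$, with equality if and only if $A^3+2\sum_ka_k^3\ge3A$ (Theorem 4.6).

**(III)** For (1.2) with $0<h\|\ell\|^2<2$ and nondecreasing $(m_n)$, we obtain $\gamma^*$ in each of the four cases where $G_1$ and $G_2$ are or are not assumed to be of minimization type (Corollary 4.7). If $(m_n)$ may oscillate, all four values fall back to the bound in (1.3) (Example 4.8).

Convergence is proved with a squared distance minus a coupled Moreau envelope. Putting the potential of a nonlinearity into a Lyapunov function is the classical Lur'e–Postnikov idea. For related multiplier methods see [17, 10], and for splitting methods see [13, 15]. The link between matrix equations and spectral factorization that we use is that of [8].

Section 2 sets up the scheme and builds the Lyapunov function. Section 3 proves convergence. Section 4 constructs the examples and deduces the exact bounds.

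## 2. Preliminaries

**Definition 2.1.** Let $a>0$ and $s=2a/(1+a)$. A *factor of weight* $a$ is a mapping $R=(1-s)I+sJ$, where $J:\mathcal H\to\mathcal H$ is firmly nonexpansive. It is *proximal with potential* $f$ if $J=\operatorname{prox}_{f/s}$ for a proper, convex and lower semicontinuous $f$.

Let $\varphi$ be convex with an $s$-Lipschitz gradient, where $0<s<2$. By [3, Theorem 18.15], $I-\nabla\varphi$ is a proximal factor of weight $s/(2-s)$ with potential
$$f=\big(\varphi^*-\tfrac1{2s}\|\cdot\|^2\big)^*. \tag{2.1}$$
The correspondence $\varphi\mapsto f$ preserves order and infima.

Fix $\eta\in(0,1)$, an integer $K\ge2$, weights $a_1,\dots,a_K>0$ and a set $P\subset\{1,\dots,K\}$. Put
$$s_k=\frac{2a_k}{1+a_k},\qquad A_k=\sum_{j\le k}a_j,\qquad b_k=\sum_{j\le k,\ j\notin P}a_j,\qquad A=A_K,\qquad b=b_K.$$

**Assumption 2.2.**

(A1) Each $R_{k,n}$ is a factor of weight $a_k$ whose fixed point set $\Omega_k$ does not depend on $n$. If $n_i\to\infty$, $z_i\rightharpoonup z$ and $z_i-R_{k,n_i}z_i\to0$, then $z\in\Omega_k$.

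(A2) For $k\in P$, the factor $R_{k,n}$ is proximal with potential $f_{k,n}$, where $\min f_{k,n}=0$ and $f_{k,n}\le f_{k,n+1}$.

(A3) The mappings $S_1,\dots,S_N$ have nonempty values in $\mathcal H$ and are defined on a closed convex set $\mathcal D$ containing the range of every $R_{K,n}$. They satisfy
$$\|w-p\|^2\le\|y-p\|^2+\eta\|y-w\|^2\qquad(w\in S_jy,\ p\in Fix(S_j)). \tag{2.2}$$
If $y_i\rightharpoonup y$, $w_i\in S_jy_i$ and $y_i-w_i\to0$, then $y\in Fix(S_j)$.

(A4) The set $\Pi=\bigcap_k\Omega_k\cap\bigcap_jFix(S_j)$ is nonempty.

For factors that do not depend on $n$, the limit condition in (A1) and the monotonicity in (A2) are automatic. For multivalued mappings, (2.2) follows from demicontractivity in the Hausdorff metric together with the endpoint condition $S_jp=\{p\}$. Inequality (2.2) is equivalent to $(1-\eta)\|y-w\|^2\le2\langle y-w,y-p\rangle$. Hence $Fix(S_j)$ is the intersection of $\mathcal D$ with closed half-spaces, and $\Phi$ has a unique minimizer $\bar u$ on $\Pi$.

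We study the scheme
$$\begin{cases}x_n=t_n-\alpha_n\Phi'(t_n),\\ y_n=R_{K,n}\cdots R_{1,n}x_n,\\ t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_j\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n,\end{cases} \tag{2.3}$$
where $\mu_j>0$, $\sum_j\mu_j=1$ and $\gamma_n\in(0,1)$. The standing conditions are:

(C1) $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\Phi'$ is $L$-Lipschitz and $\Psi$-strongly monotone, with $\Psi>0$.

**Definition 2.3.** The *critical relaxation* $\gamma^*$ is the supremum of the numbers $\gamma\in[0,1]$ with the following property: for all data satisfying Assumption 2.2, (C1) and (C2), every sequence (2.3) with $0<\liminf\gamma_n\le\limsup\gamma_n<\gamma$ converges strongly to $\bar u$. It depends only on $\eta$, the weights and $P$.

We first examine one step, and omit the index $n$. Given $p\in\Pi$ and $x\in\mathcal H$, put
$$z_0=x,\quad z_k=R_kz_{k-1},\quad u_k=z_{k-1}-z_k,\quad U_k=\sum_{j\le k}u_j,\quad v_k=z_{k-1}-\frac{u_k}{s_k}.$$
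Write $y=z_K$ and $U=U_K$. Choose $w^{(j)}\in S_jy$, and let $w=\sum_j\mu_jw^{(j)}$ and $d=w-x$. The point $v_k$ is the image of $z_{k-1}$ under the firmly nonexpansive part of $R_k$. Therefore
$$\sigma_k:=2\langle v_k-p,u_k\rangle=2\langle z_{k-1}-p,u_k\rangle-(1+1/a_k)\|u_k\|^2\ge0,$$
and $u_k\in\partial f_k(v_k)$ for $k\in P$.

**Lemma 2.4.** *We have*
$$(1-\eta)\sum_j\mu_j\|y-w^{(j)}\|^2\le2\langle y-w,y-p\rangle, \tag{2.4}$$
$$2\langle x-p,d\rangle+\|d\|^2+\sum_k\frac{\|u_k\|^2}{a_k}+\sum_k\sigma_k\le\eta\|d+U\|^2. \tag{2.5}$$
*Also, $\|u_k\|$ and $\|d\|$ are at most $4\|x-p\|/(1-\eta)$.*

*Proof.* Averaging the equivalent form of (2.2) gives (2.4). By convexity, $w$ then satisfies the inequality (2.2) as well. Combining this with $\|z_k-p\|^2=\|z_{k-1}-p\|^2-\|u_k\|^2/a_k-\sigma_k$ and $w-y=d+U$ gives (2.5). The bounds follow from $\|z_k-p\|\le\|x-p\|$ and $(1-\eta)\|y-w\|\le2\|y-p\|$. ∎

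Real matrices act on tuples of vectors in the usual way, and $\mathbf 1$ denotes the column of ones. For a positive definite matrix $\Lambda$ indexed by $P$, define
$$E(x)=\min_{v'\in\mathcal H^P}\Big\{\sum_{k\in P}f_k(v'_k)+\tfrac12\big\langle x\mathbf 1-v',\Lambda^{-1}(x\mathbf 1-v')\big\rangle\Big\}.$$
If $P=\emptyset$, we put $E=0$ and $\mathbf 1^T\Lambda^{-1}\mathbf 1=0$.

**Lemma 2.5.** *The function $E$ is convex and nonnegative, $E(p)=0$, and $\nabla E$ is Lipschitz with constant $\mathbf 1^T\Lambda^{-1}\mathbf 1$. Let $u=(u_k)_{k\in P}$ and $v=(v_k)_{k\in P}$. For all $x',x''\in\mathcal H$,*
$$E(x'')-E(x')\ge\sum_{k\in P}\langle u_k,x''-x'\rangle-\tfrac12\langle q,\Lambda^{-1}q\rangle,\qquad q=x'\mathbf 1-v-\Lambda u. \tag{2.6}$$

*Proof.* The function $E$ is the restriction to the diagonal of a Moreau envelope on $\mathcal H^P$, taken with the inner product $\langle\cdot,\Lambda^{-1}\cdot\rangle$. This gives the first assertions. The subgradient inequalities at $v_k$ give
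$$E(x'')\ge\sum_{k\in P} f_k(v_k)+\langle u,x''\mathbf 1-v\rangle-\tfrac12\langle u,\Lambda u\rangle.$$
The choice $v'=v$ gives $E(x')\le\sum_{k\in P} f_k(v_k)+\frac12\langle q+\Lambda u,\Lambda^{-1}(q+\Lambda u)\rangle$. Subtracting proves (2.6). ∎

Let $D=\operatorname{diag}(1/a_k)$. Let $B$ be the lower triangular $K\times K$ matrix with $B_{kk}=1/s_k$ and $B_{kj}=1$ for $j<k$. Then $B+B^T=D+\mathbf 1\mathbf 1^T$. For complex $\zeta$ with $|\zeta|=1$, put
$$M(\zeta)=\Gamma-\zeta B-\bar\zeta B^T,\qquad\Gamma=\eta^{-1}D+\eta\mathbf 1\mathbf 1^T.$$

**Lemma 2.6.** *The matrix $M(\zeta)$ is positive semidefinite on the whole unit circle if and only if $\eta\le\eta^*$. Moreover $\eta^*\le1/A$, with equality if and only if*
$$A^3+2\sum_ka_k^3\ge3A. \tag{2.7}$$

*Proof.* By conjugation and continuity, it suffices to consider $\zeta=e^{i\omega}$ with $0<\omega<\pi$. Put $\chi=\arg(\zeta-\eta)$ and $\psi=\arg(1-\eta\bar\zeta)\in(0,\pi/2)$. Then $\sin\psi=\eta\sin\chi$, and $\chi$ runs through $(0,\pi)$.

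The entries of $M(\zeta)$ below the diagonal equal $l=\eta-\zeta$, those above it equal $\bar l$, and
$$M_{kk}-l=\frac{\eta^{-1}-\cos\omega}{a_k}\,(1+ia_k\tan\psi).$$
Subtracting one number from all the entries of a matrix changes its determinant affinely. Subtracting $l$ or $\bar l$ makes $M(\zeta)$ triangular. Hence its $j$-th leading principal minor is
$$\frac{\bar l\prod_{k\le j}(M_{kk}-l)-l\prod_{k\le j}(M_{kk}-\bar l)}{\bar l-l}.$$
This is a positive multiple of $\sin(\chi-\Theta_j)$, where $\Theta_j=\sum_{k\le j}\arctan(a_k\tan\psi)$.

If $\Theta_K\le\chi$, the first $K-1$ minors are positive and the last is nonnegative, so $M(\zeta)\ge0$. If $\Theta_K>\chi$, the first $j$ with $\Theta_j>\chi$ gives a negative minor, because each increment is below $\pi/2$. The angles $\chi$ and $\pi-\chi$ give the same $\psi$. So positivity on the circle means that
$$\Theta(\arcsin(\eta\sin\chi))\le\chi\qquad(0<\chi\le\pi/2).$$
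Since $\Theta$ is increasing, this is equivalent to $\eta\le\eta^*$.

Now put $t=\tan\psi$. As $t\to0$,
$$A\sin\psi-\sin\Theta(\psi)=\tfrac16\Big(A^3+2\sum_ka_k^3-3A\Big)t^3+O(t^5).$$
Thus $\eta^*\le1/A$, and equality implies (2.7).

Conversely, assume (2.7). Then $A>1$, since $\sum_ka_k^3<A^3$. We claim that
$$\sum_ka_k(1-a_k^2)_+\le\tfrac12A(A^2-1).$$
If all $a_k\le1$, this is (2.7). Otherwise the left side is at most $A-1$, and the claim again holds. For $(A^2-1)t^2<1$ we deduce
$$\sum_k\frac{a_k}{1+a_k^2t^2}\le\frac{A+t^2\sum_ka_k(1-a_k^2)_+}{1+t^2}\le\frac{A}{(1+t^2)\sqrt{1-(A^2-1)t^2}}.$$
Integrating in $t$ gives $\Theta(\psi)\le\arcsin(A\sin\psi)$ whenever $A\sin\psi<1$. Hence $\sin\Theta(\psi)\le A\sin\psi$ for all $\psi$, and $\eta^*=1/A$. ∎

We shall work under either of the following hypotheses.

(H1) $\eta A\le1$ and $\eta(b+1)<1$, and either $|P|\le1$ or $a_{\max P}\ge1$.

(H2) $P=\{1,\dots,K\}$ and $\eta\le\eta^*$.

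In both cases $\eta A\le1$, and we put
$$\kappa=\frac1\eta-b>1,\qquad\bar\gamma=1-\frac1\kappa=1-\frac{\eta}{1-\eta b}.$$

**Lemma 2.7.** *Assume (H1) or (H2). There is a positive definite $\Lambda$, depending only on $\eta$, the weights and $P$, such that $\theta:=\mathbf 1^T\Lambda^{-1}\mathbf 1/\kappa<1$ and the function $V=\frac12\|\cdot-p\|^2-E/\kappa$ satisfies*
$$V(x+\bar\gamma d)\le V(x).$$

*Proof.* Put $e=d/\kappa$ and $x^+=x+\bar\gamma d=x+(\kappa-1)e$. Let $\tilde u_k=u_k$ for $k\in P$, and $\tilde u_k=u_k-a_ke$ for $k\notin P$. The partial sums of these vectors are $\tilde U_k=U_k-b_ke$. Define
$$\Delta=\sum_k\frac{\|\tilde u_k\|^2}{a_k}-\eta\|\tilde U_K\|^2.$$
Substitute $d+U=e/\eta+\tilde U_K$ and $(1-\bar\gamma)\|d\|^2=\kappa\|e\|^2$ in (2.5). The terms in $\|e\|^2$ cancel because $\kappa+b=1/\eta$, leaving
$$2\langle x-p,d\rangle+\bar\gamma\|d\|^2\le2\sum_{k\in P}\langle u_k,e\rangle-\Delta.$$
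The left side equals $(\|x^+-p\|^2-\|x-p\|^2)/\bar\gamma$. It is therefore enough to find $\Lambda$ with $\theta<1$ and
$$\frac{E(x^+)-E(x)}{\kappa-1}\ge\sum_{k\in P}\langle u_k,e\rangle-\frac\Delta2. \tag{2.8}$$

**Case A: (H1) holds.** Put $q_k=\tilde U_{k-1}-(A_{k-1}/a_k)\tilde u_k$, so that $q_1=0$. For $k\ge2$,
$$\frac{\|\tilde U_{k-1}\|^2}{A_{k-1}}+\frac{\|\tilde u_k\|^2}{a_k}-\frac{\|\tilde U_k\|^2}{A_k}=\frac{a_k\|q_k\|^2}{A_{k-1}A_k}.$$
Summing and using $\eta\le1/A$, we obtain
$$\Delta\ge\sum_{k\ge2}\frac{a_k\|q_k\|^2}{A_{k-1}A_k}. \tag{2.9}$$
This settles the case $P=\emptyset$. Otherwise take $\Lambda=\operatorname{diag}(\lambda_k)_{k\in P}$, where
$$\lambda_k=\frac{A_{k-1}}{a_k}+\frac1{s_k}=\frac{1+A_{k-1}+A_k}{2a_k}.$$
Then $E=\sum_{k\in P}E^k$, where $E^k$ is the Moreau envelope of $f_k$ with parameter $\lambda_k$.

Fix $k\in P$ and put $x'=x-b_ke$. Then $x'-v_k-\lambda_ku_k=q_k$. The points $x',x,x^+$ lie on a line in this order. Convexity and (2.6), applied to $E^k$, give
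$$\frac{E^k(x^+)-E^k(x)}{\kappa-1}\ge\frac{E^k(x^+)-E^k(x')}{\kappa-1+b_k}\ge\langle u_k,e\rangle-\frac{\|q_k\|^2}{2\lambda_k(\kappa-1+b_k)}. \tag{2.10}$$

Let $\pi_k=A_{k-1}-b_k$ be the total weight of the proximal factors before $k$. We have $\kappa\ge A-b$ and $\kappa>1$, so (H1) implies $\pi_k+\max\{a_k,1\}\le\kappa$. With $c=\kappa-1+b_k$, this says that $A_{k-1}\le c$ and $A_k\le c+1$. The function $2XY/(1+X+Y)$ is nondecreasing in $X,Y\ge0$. Therefore
$$\frac{A_{k-1}A_k}{a_k\lambda_k}=\frac{2A_{k-1}A_k}{1+A_{k-1}+A_k}\le\frac{2c(c+1)}{2c+2}=c.$$
Summing (2.10) over $P$ and using (2.9) now proves (2.8).

It remains to bound $\theta$. For $k\in P$,
$$\frac1{\lambda_k}\le\frac{2a_k}{1+2\pi_k+a_k}\le\log\frac{1+2\pi_k+2a_k}{1+2\pi_k}.$$
Let $j=\max P$. If $|P|=1$, then $\kappa\theta\le2a_j/(1+a_j)<\kappa$, since $\kappa>1$ and $\kappa\ge a_j$. Otherwise $a_j\ge1$ and $\pi_j>0$, and
$$\kappa\theta\le\log(1+2\pi_j)+\frac{a_j}{1+\pi_j}<\pi_j+\frac{\pi_j+a_j}{1+\pi_j}\le\pi_j+a_j\le\kappa.$$
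The strict inequality uses $\log(1+2X)=\log(1+X)+\log\big(1+\frac X{1+X}\big)$.

**Case B: (H2) holds.** Here $\kappa=1/\eta$ and $\tilde u_k=u_k$. We use the matrix Fejér–Riesz theorem [14] in the following form. Let a matrix trigonometric polynomial of degree one be positive semidefinite on the unit circle, with determinant not identically zero. Then it equals $F(\zeta)^*F(\zeta)$ on the circle, where $F(\zeta)=F_0-\zeta F_1$ is invertible for $|\zeta|<1$.

The theorem applies to $M$, by Lemma 2.6 and because $M(-1)>0$. Thus $F_0^*F_0+F_1^*F_1=\Gamma$ and $F_0^*F_1=B$. Evaluating $F$ at the interior point $\eta$ gives
$$0<F(\eta)^*F(\eta)=(1-\eta^2)F_0^*F_0+\eta^2\Gamma-\eta(B+B^T)=(1-\eta^2)\big(F_0^*F_0-\eta\mathbf 1\mathbf 1^T\big).$$
Let $\Lambda$ be the entrywise real part of $F_0^*F_0$. Then $\Lambda>\eta\mathbf 1\mathbf 1^T$, which gives $\Lambda>0$ and $\theta<1$. The real part of $(F_0\ F_1)^*(F_0\ F_1)$ is
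$$\begin{pmatrix}\Lambda&B\\B^T&\Gamma-\Lambda\end{pmatrix}\ge0,$$
and hence $\Lambda+B^T\Lambda^{-1}B\le\Gamma$.

Apply (2.6) with $x'=x$ and $x''=x^+$. Since $x\mathbf 1-v=Bu$, we have $q=(B-\Lambda)u$, and
$$\langle q,\Lambda^{-1}q\rangle\le\langle u,(\Gamma-B-B^T)u\rangle=(\kappa-1)\Delta.$$
This proves (2.8). ∎

## 3. Strong Convergence Analysis

The function $V$ controls the total displacement $d$. The next lemma passes from $d$ to the individual factors. It includes the boundary case $\eta A=1$, where $K\ge2$ is used.

**Lemma 3.1.** *Let $\eta A\le1$ and fix $\Lambda$. Consider a sequence of steps with $r=\|x-p\|>0$ and $\|d\|/r\to0$. Then $u_k=o(r)$ for every $k$, $E(x)=o(r^2)$ and $\nabla E(x)=o(r)$.*

*Proof.* Put $\xi=U/A$. By (2.5),
$$\sum_ka_k\Big\|\frac{u_k}{a_k}-\xi\Big\|^2+\sum_k\sigma_k\le\sum_k\frac{\|u_k\|^2}{a_k}-\eta\|U\|^2+\sum_k\sigma_k\le o(r^2).$$
Hence $u_k=a_k\xi+o(r)$ and $\sigma_k=o(r^2)$. The definition of $\sigma_k$ now gives
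$$\frac{\sigma_1}{a_1}-\frac{\sigma_2}{a_2}=(a_1+a_2)\|\xi\|^2+o(r^2).$$
So $\xi=o(r)$ and $u_k=o(r)$.

It follows that $x-v_k=o(r)$, and that $f_k(v_k)\le\langle u_k,v_k-p\rangle=o(r^2)$ for $k\in P$. Taking $v'=v$ in the definition of $E$ gives $E(x)=o(r^2)$. Finally, $\|\nabla E\|^2\le2(\mathbf 1^T\Lambda^{-1}\mathbf 1)E$, because $E$ is nonnegative and has a Lipschitz gradient. ∎

**Theorem 3.2.** *Suppose that Assumption 2.2, (C1), (C2) and one of (H1), (H2) hold. If*
$$0<\liminf\gamma_n\le\limsup\gamma_n<1-\frac{\eta}{1-\eta b},$$
*then every sequence $(t_n)$ generated by (2.3) converges strongly to $\bar u$.*

*Proof.* Take $p=\bar u$. Let $E_n$ and $V_n$ be the functions of Lemma 2.7 at step $n$. By Lemma 2.5, $V_n$ is $(1-\theta)$-strongly convex, its gradient is 1-Lipschitz, and it has its minimum 0 at $p$. By (A2), $V_{n+1}\le V_n$. Put $r_n=\|x_n-p\|$ and $W_n=V_n(x_n)$, so that
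$$\tfrac12(1-\theta)r_n^2\le W_n\le\tfrac12r_n^2.$$
Below, $n$ is large and $c,C$ denote positive constants independent of $n$.

The point $t_{n+1}=x_n+\gamma_nd_n$ lies between $x_n$ and $x_n+\bar\gamma d_n$. Lemma 2.7 and strong convexity give
$$V_n(t_{n+1})\le W_n-\tfrac12(1-\theta)\gamma_n(\bar\gamma-\gamma_n)\|d_n\|^2\le W_n-c\|d_n\|^2.$$
Put $\delta_n=\|d_n\|+\|\nabla E_n(x_n)\|$, which is at most $Cr_n$. Then
$$\|\nabla V_n(t_{n+1})-(x_n-p)\|\le\delta_n,\quad\|\Phi'(t_{n+1})-\Phi'(x_n)\|\le L\delta_n,\quad\|\Phi'(t_{n+1})\|\le C(1+r_n).$$
Write $\alpha=\alpha_{n+1}$. We apply the descent inequality for $V_n$ to $x_{n+1}=t_{n+1}-\alpha\Phi'(t_{n+1})$ and use (C2). This yields
$$W_{n+1}\le W_n-c\|d_n\|^2-\alpha\big(\Psi r_n^2+\langle x_n-p,\Phi'(p)\rangle\big)+C\alpha(1+r_n)\delta_n+C\alpha^2(1+r_n)^2. \tag{3.1}$$
In particular,
$$W_{n+1}\le W_n-c\|d_n\|^2+C\alpha(1+r_n)^2. \tag{3.2}$$

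Fix $\rho>0$. We claim that, for all large $n$,
$$r_n\ge\rho\quad\Longrightarrow\quad W_{n+1}\le W_n-\tfrac12\Psi\alpha_{n+1}r_n^2. \tag{3.3}$$
Suppose that this fails along a subsequence. On that subsequence, (3.2) gives $\alpha>0$ and $\|d_n\|/r_n\to0$. By Lemma 3.1, $\delta_n/r_n\to0$. Dividing (3.1) by $\alpha r_n^2$, we find that eventually
$$\langle x_n-p,\Phi'(p)\rangle\le-\tfrac14\Psi r_n^2\le-\tfrac14\Psi\rho^2. \tag{3.4}$$

By the first inequality in (3.4), the subsequence is bounded. So $d_n$ and all the $u_k$ tend to zero along it. By (2.4), so do all the $y_n-w_n^{(j)}$. Conditions (A1) and (A3) then place every weak cluster point $x^*$ in $\Pi$. But $\langle x^*-p,\Phi'(p)\rangle\ge0$ for $x^*\in\Pi$, which contradicts (3.4). This proves (3.3).

Since $\sum\alpha_n=\infty$, (3.3) shows that $r_n<\rho$ infinitely often. For large $n$, if $r_n<\rho$ then $W_{n+1}\le\rho^2$ by (3.2), and if $r_n\ge\rho$ then $W_{n+1}\le W_n$. Therefore $\limsup W_n\le\rho^2$. As $\rho$ is arbitrary, $r_n\to0$, and $\|t_{n+1}-p\|\le r_n+\|d_n\|\to0$. ∎

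**Remark 3.3.** The same ranges give weak convergence to a point of $\Pi$ when $\alpha_n\equiv0$. Indeed, for each $p\in\Pi$ the sequence $(W_n)$ is eventually nonincreasing, and $d_n\to0$. Lemma 3.1 gives $u_k\to0$ and $E_n(x_n)\to0$; along subsequences with $r_n\to0$ this is immediate. Thus $\|x_n-p\|$ converges and all weak cluster points lie in $\Pi$, so Opial's lemma applies.

We return to (1.2). As in [1], each $G_i$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The resolvent $T^G_mz$ is the point $v$ with $G(v,y)+m^{-1}\langle y-v,v-z\rangle\ge0$ for all $y$ in the domain. It is firmly nonexpansive, with fixed point set $EP(G)$ [6]. We call $G$ of *minimization type* if $G(x,y)=g(y)-g(x)$.

**Lemma 3.4.** *In (1.2), let $s=h\|\ell\|^2\in(0,2)$ and $\inf m_n>0$, and suppose that the problem has a feasible point $p$. Then*
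$$R_{1,n}=I-h\ell^*(I-T^{G_2}_{m_n})\ell,\qquad R_{2,n}=T^{G_1}_{m_n}$$
*satisfy (A1) with $a_1=s/(2-s)$ and $a_2=1$. If $(m_n)$ is nondecreasing, each factor whose bifunction is of minimization type also satisfies (A2).*

*Proof.* The mapping $\|\ell\|^{-2}\ell^*(I-T^{G_2}_m)\ell$ is firmly nonexpansive, which gives the weights. Suppose that $z_i\rightharpoonup z$, $v_i=T^G_{m_{n_i}}z_i$ and $z_i-v_i\to0$. Monotonicity gives $G(y,v_i)\le\langle y-v_i,v_i-z_i\rangle/m_{n_i}\to0$. Hence $G(y,z)\le0$ for all $y$, and $z\in EP(G)$ by Minty's lemma. This proves (A1) for $R_{2,n}$. For $R_{1,n}$, combine it with
$$\|(I-T^{G_2}_m)\ell z\|^2\le\langle\ell^*(I-T^{G_2}_m)\ell z,z-p\rangle.$$

For (A2), extend $g_i$ by $+\infty$ and normalize its minimum to 0. The potential of $R_{2,n}$ is $m_ng_1$. Also $R_{1,n}=I-\nabla\varphi_n$, where
$$\varphi_n(x)=h\min_v\{m_ng_2(v)+\tfrac12\|\ell x-v\|^2\}.$$
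These functions have minimum 0 and are nondecreasing in $n$. By (2.1), the same holds for the potentials. ∎

## 4. Examples and Results

In all the examples $N=1$, the mapping $S$ is single-valued and continuous, $\mathcal D=\mathcal H$, and $\Pi=\{0\}$. Complex spaces are regarded as real Hilbert spaces. Their complex inner product $(\cdot|\cdot)$ is linear in the first variable. Put
$$X(y,w)=\|w\|^2-\|y\|^2-\eta\|y-w\|^2.$$
Part (2) of the next lemma uses nearly parallel lines, as does the optimality proof in [4, Theorem 3.6].

**Lemma 4.1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.*

(1) *If $y,w\in\mathbb F^j$ and $X(y,w)<0$, there is an $\mathbb F$-linear $S$ satisfying (2.2), with $Fix(S)=\{0\}$ and $Sy=w$.*

(2) *Let $\xi\in\mathbb F^K$ and $\varepsilon>0$. Let $\mathcal L_k\subset\mathbb F^2$ be the orthogonal complement of $\nu_k=(\varepsilon\overline{(B\xi)_k},1)$. Put $R_k=(1-s_k)I+s_kP_{\mathcal L_k}$, $T=R_K\cdots R_1$ and $x=(1,0)$. As $\varepsilon\to0$,*
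$$x-Tx=\big(\varepsilon^2\,\overline{\xi^*B\xi}+O(\varepsilon^4),\ \varepsilon\mathbf 1^T\xi+O(\varepsilon^3)\big). \tag{4.1}$$
*If $\zeta\in\mathbb F$, $|\zeta|=1$ and $\lambda=1+(\zeta-1)/(1-\eta)$, then*
$$X(Tx,\lambda x)=\frac{\eta\varepsilon^2}{1-\eta}\,\xi^*M(\zeta)\xi+O(\varepsilon^4). \tag{4.2}$$

*Proof.* (1) We have the identity $\|\eta y+(1-\eta)w\|^2-\|y\|^2=(1-\eta)X(y,w)$. Hence $y\ne0$, and the operator
$$Zz=\frac{(z|y)}{\|y\|^2}\big(\eta y+(1-\eta)w\big)$$
has norm below 1. Put $S=(Z-\eta I)/(1-\eta)$. Then $Sy=w$ and $Fix(S)=Fix(Z)=\{0\}$. The same identity gives $X(z,Sz)\le0$ for all $z$.

(2) We have $u_k=s_k(z_{k-1}|\nu_k)\nu_k/\|\nu_k\|^2$. By induction on $k$,
$$(z_{k-1}|\nu_k)=\varepsilon(B\xi)_k-\varepsilon\sum_{j<k}\xi_j+O(\varepsilon^3)=\frac{\varepsilon\xi_k}{s_k}+O(\varepsilon^3),$$
$$u_k=\big(\varepsilon^2\xi_k\overline{(B\xi)_k}+O(\varepsilon^4),\ \varepsilon\xi_k+O(\varepsilon^3)\big).$$
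Summation gives (4.1).

Since $|\zeta|=1$, we have $X(x,\lambda x)=0$. Expanding in $U=x-Tx$ gives
$$X(Tx,\lambda x)=2\operatorname{Re}\Big(\frac{1-\eta\zeta}{1-\eta}\,(x|U)\Big)-(1+\eta)\|U\|^2.$$
Inserting (4.1) and $B+B^T=D+\mathbf 1\mathbf 1^T$ gives (4.2). ∎

**Example 4.2 (no parameters work when $\eta A>1$).** In Lemma 4.1(2), take $\mathbb F=\mathbb R$, $\xi=(a_k)$ and $\zeta=1$. Then
$$X(Tx,x)=\varepsilon^2A(1-\eta A)+O(\varepsilon^4)<0$$
for small $\varepsilon$. Choose $S$ by Lemma 4.1(1), with $STx=x$. Let $\Phi=\frac12\|\cdot-x\|^2$ and $t_0=x$. Then $t_n=x\ne\bar u$ for all $n$, whatever $(\alpha_n)$ and $(\gamma_n)$ are. The factors are relaxed projections, so the example is admissible for every $P$.

**Example 4.3 (the non-proximal factors limit the relaxation).** Let $\gamma\in(0,1)$ and put $\rho=1/(1-\gamma)$. In $\mathcal H=\mathbb C$, define
$$w=1+\frac{e^{i\varepsilon\gamma\rho}-1}{\gamma}.$$
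Then $w=1+i\varepsilon\rho+O(\varepsilon^2)$ and $|w|^2=1+(1-\gamma)|w-1|^2$. Consequently, if $y=1-i\varepsilon\beta+O(\varepsilon^2)$ and $|y|^2=1-\varepsilon^2\beta+O(\varepsilon^3)$ for some $\beta\ge0$, then
$$X(y,w)=\varepsilon^2(\beta+\rho)\big(1-\eta(\beta+\rho)\big)+O(\varepsilon^3). \tag{4.3}$$

Suppose that $\eta(b+\rho)>1$. For $k\in P$ take $R_k=I$. For $k\notin P$ take
$$R_k=1-s_k+\frac{s_k}{1+i\tau_k},\qquad\tau_k=\frac{\varepsilon a_k}{s_k}.$$
This is a relaxed resolvent of the monotone operator $z\mapsto i\tau_kz$. It satisfies $R_k=1-i\varepsilon a_k+O(\varepsilon^2)$ and $|R_k|^2=1-\varepsilon^2a_k+O(\varepsilon^4)$. So (4.3) applies to $y=R_K\cdots R_1(1)$ with $\beta=b$, and $X(y,w)<0$ for small $\varepsilon$.

Choose a complex-linear $S$ with $Sy=w$, and let $\Phi=\frac12|\cdot|^2$. Then
$$|t_{n+1}|^2=(1-\alpha_n)^2\big(1+\gamma_n(\gamma_n-\gamma)|w-1|^2\big)|t_n|^2.$$
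Hence $|t_n|\to\infty$ whenever $t_0\ne0$ and $\liminf\gamma_n>\gamma$.

**Example 4.4 (proximal factors with $\eta>\eta^*$).** By Lemma 2.6 there are $\xi\in\mathbb C^K$ and $|\zeta|=1$ with $\xi^*M(\zeta)\xi<0$. By (4.2), $X(Tx,\lambda x)<0$ for a small $\varepsilon$. This strict inequality survives when we move $\zeta$ slightly outside the unit circle, keeping $\lambda=1+(\zeta-1)/(1-\eta)$. Choose a complex-linear $S$ on $\mathbb C^2$ with $STx=\lambda x$.

For $\Phi=\frac12\|\cdot\|^2$ and $t_0=x$, we get $t_{n+1}=(1-\alpha_n)(1+\gamma_n(\lambda-1))t_n$. The quantity
$$|1+\gamma(\lambda-1)|^2-1=\gamma\big(2\operatorname{Re}(\lambda-1)+\gamma|\lambda-1|^2\big)$$
is positive at $\gamma=1-\eta$. So there is $\gamma_1\in(0,1-\eta)$ such that $\|t_n\|\to\infty$ whenever $\liminf\gamma_n>\gamma_1$.

These examples match Theorem 3.2.

**Theorem 4.5.** *Let $K\ge2$ and $\eta\in(0,1)$. Suppose that $|P|\le1$ or $a_{\max P}\ge1$. Then*
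$$\gamma^*=\begin{cases}1-\dfrac{\eta}{1-\eta b}&\text{if }\eta A\le1\text{ and }\eta(b+1)<1,\\[2mm]0&\text{otherwise.}\end{cases}$$
*The upper bound holds already for linear operators in the plane.*

*Proof.* In the first case, Theorem 3.2 gives $\gamma^*\ge\bar\gamma$. Example 4.3 applies to every $\gamma\in(\bar\gamma,1)$ and gives the reverse inequality. If $\eta(b+1)\ge1$, Example 4.3 applies to every $\gamma\in(0,1)$. If $\eta A>1$, Example 4.2 applies. ∎

**Theorem 4.6.** *Let $K\ge2$ and $\eta\in(0,1)$, and let all the factors be proximal, with arbitrary weights. Then $\gamma^*=1-\eta$ for $\eta\le\eta^*$, $\gamma^*<1-\eta$ for $\eta>\eta^*$, and $\gamma^*=0$ for $\eta>1/A$. The thresholds $\eta^*$ and $1/A$ coincide if and only if $A^3+2\sum_ka_k^3\ge3A$.*

*In particular, for $K$ proximal mappings, $\gamma^*=1-\eta$ if $\eta\le1/K$, and $\gamma^*=0$ if $\eta>1/K$.*

*Proof.* Example 4.3 with $b=0$ gives $\gamma^*\le1-\eta$. For $\eta\le\eta^*$, Theorem 3.2 gives equality. The remaining assertions follow from Example 4.4, Example 4.2 and Lemma 2.6. ∎

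**Corollary 4.7.** *Consider (1.2) under (A3), (A4), (C1) and (C2), with $s=h\|\ell\|^2\in(0,2)$ and $\inf m_n>0$. In the last three rows of Table 1, assume also that $(m_n)$ is nondecreasing. Then the critical relaxation of (1.2) over the indicated class of problems is the one in the table, and it is 0 for all other $\eta\in(0,1)$. The upper bounds hold already for $m_n\equiv1$.*

**Table 1.** Critical relaxation of the scheme (1.2).

| Assumed to be of minimization type | Range of $\eta$ | $\gamma^*$ |
|---|---|---|
| neither | $\eta<\frac{2-s}{4-s}$ | $1-\frac{\eta(2-s)}{2-s-2\eta}$ |
| $G_2$ | $\eta<\frac12$ and $\eta\le1-\frac s2$ | $\frac{1-2\eta}{1-\eta}$ |
| $G_1$ | $\eta<1-\frac s2$ | $1-\frac{\eta(2-s)}{2-s-s\eta}$ |
| $G_1$ and $G_2$ | $\eta\le1-\frac s2$ | $1-\eta$ |

*Proof.* By Lemma 3.4, $A=2/(2-s)$, and in the four rows $b$ equals $2/(2-s)$, $1$, $s/(2-s)$ and $0$. Since $a_2=1$, Theorem 3.2 applies under (H1) in every row.

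For sharpness, take $\mathcal D=Q=\mathbb R^2$, $\ell=I$, $h=s$ and $m_n=1$. The factors of Example 4.3 come from $G=0$ and from $G(x,y)=\langle i\tau_kx,y-x\rangle$. For Example 4.2, use $g=\operatorname{dist}(\cdot,\mathcal L_k)$. Its proximal mapping agrees with $P_{\mathcal L_k}$ on the closed unit ball, which contains all the points involved. ∎

The restriction on $(m_n)$ cannot simply be dropped.

**Example 4.8 (oscillating resolvent parameters).** Let $s\in(0,2)$, $A=2/(2-s)$, $\gamma\in(0,1)$ and $\rho=1/(1-\gamma)$. Suppose that $\eta(A+\rho)>1$, that is, $\gamma$ exceeds the critical relaxation for general bifunctions. We construct a quadratic split minimization problem for which (1.2) diverges with $\gamma_n\equiv\gamma$ and a periodic, two-valued sequence $(m_n)$.

Take the real lines $\mathcal L_1,\mathcal L_2$ of Lemma 4.1(2) for $\xi=(a_1,a_2)=(s/(2-s),1)$, and identify $\mathbb R^2$ with $\mathbb C$. By (4.1), formula (4.3) applies to $y=T(1)$ with $\beta=A$. Fix $\varepsilon$ so small that
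$$X(T(1),w)<0,\qquad\arg T(1)\in(-\pi/2,0),\qquad\phi:=\varepsilon\gamma\rho<\pi/2.$$
Then fix $\sigma>0$ so small that $w_0=1+(e^{2\sigma+i\phi}-1)/\gamma$ still satisfies $X(T(1),w_0)<0$.

For a positive integer $q$, put $\lambda=1+(e^{-(\sigma+i\phi)/q}-1)/\gamma$. We have $X(1,\lambda)=-2\sigma/(\gamma q)+O(q^{-2})$. Fix $q$ so that this is negative, and define
$$p_0=1,\qquad p_j=e^{2\sigma+i\phi-(j-1)(\sigma+i\phi)/q}\quad(1\le j\le q+1),\qquad w_j=\lambda p_j\quad(1\le j\le q).$$
Then $p_{j+1}=(1-\gamma)p_j+\gamma w_j$ for $0\le j\le q$, and $p_{q+1}=e^\sigma p_0$.

Let $\ell=I$, $h=s$, $g_2=\frac12\operatorname{dist}^2(\cdot,\mathcal L_1)$ and $g_1=\frac12\operatorname{dist}^2(\cdot,\mathcal L_2)$. Write $T_m$ for the linear operator in the second line of (1.2) when $m_n=m$. Then $T_m\to T$ as $m\to\infty$, and $T_m\to I$ as $m\to0$. So for a large $m$, the points
$$\hat y_0=T_mp_0,\qquad\hat y_j=T_{1/m}p_j\quad(1\le j\le q)$$
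lie on distinct rays and satisfy $X(\hat y_j,w_j)<0$.

The set $\{c\in\mathbb C:X(1,c)<0\}$ is an open disc. It omits 1 and contains every $w_j/\hat y_j$. Piecewise linear interpolation in the angle gives a continuous function $c$ from the unit circle to this disc, with $c(\hat y_j/|\hat y_j|)=w_j/\hat y_j$. Put $Sy=c(y/|y|)y$ and $S0=0$. This mapping is continuous and positively homogeneous, it satisfies (2.2), and $Fix(S)=\{0\}$.

Finally, let $m_n=m$ when $q+1$ divides $n$, and $m_n=1/m$ otherwise. For $\Phi=\frac12|\cdot|^2$ and $t_0=1$, homogeneity gives
$$t_{j(q+1)}=e^{j\sigma}\prod_{n<j(q+1)}(1-\alpha_n)\longrightarrow\infty.$$
Thus, if only $\inf m_n>0$ is required, every row of Table 1 reduces to the first.

**Remark 4.9.**

(1) Theorem 3.4 of [1] does not hold as stated. For instance, take $s=\frac12$ and $\eta\ge\frac37$. For each constant relaxation in $(0,\frac12)$, Example 4.3 gives a problem that meets its hypotheses and has unbounded iterates. In the proof in [1], the term $\eta\,d(y_n,S_jy_n)^2$ is missing from the last line of the estimate numbered (2.4) there.

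(2) The first row of Table 1 is the range (1.3), which the composition theorems of [2, 4] predict. The other three rows go beyond it.

(3) The hypothesis on $P$ in Theorem 4.5 cannot be removed. Two gradient steps with $s_1=s_2=\frac34$ have weights $a=\frac35$. With $t=\tan\psi$, the ratio in (1.4) is $(1+a^2t^2)/(2a\sqrt{1+t^2})$, and its minimum is $\eta^*=\frac45$. Since $1/A=\frac56$, the formula of Theorem 4.5 fails for $\frac45<\eta\le\frac56$.

## 5. Conclusions

Proximal factors placed before a demicontractive mapping leave its relaxation range intact exactly up to the threshold (1.4). For the products covered by Theorem 4.5, the critical relaxation is set by the non-proximal factors alone until $\eta A$ exceeds 1, and then it vanishes. Applied to (1.2), this corrects the convergence theorem of [1] and shows how far its constants can be raised.

Three questions are not settled here. We have not treated the endpoint $\gamma_n\equiv\gamma^*$. For purely proximal products that violate (2.7), we have not computed $\gamma^*$ when $\eta^*<\eta\le1/A$. Mixed products outside the hypothesis of Theorem 4.5 also remain open.

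## References

[1] Y. Arfat, M.A.A. Khan, P. Kumam, *A hybrid steepest-descent approximants scheme for convex minimization over split equilibrium and fixed point problems*, Fixed Point Theory, **26**(2025), no. 2, 377-396.

[2] S. Bartz, M.N. Dao, H.M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim., **82**(2022), 351-373.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337, 2023.

[5] A. Cegielski, S. Reich, R. Zalas, *Regularity of the product of two relaxed cutters with relaxation parameters beyond two*, arXiv:2502.06642, 2025.

[6] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

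[7] P.L. Combettes, I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., **425**(2015), 55-70.

[8] J.C. Engwerda, A.C.M. Ran, A.L. Rijkeboer, *Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$*, Linear Algebra Appl., **186**(1993), 255-275.

[9] P. Giselsson, W.M. Moursi, *On compositions of special cases of Lipschitz continuous operators*, arXiv:1912.13165.

[10] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26**(2016), 57-95.

[11] P.E. Maingé, *Convex minimization over the fixed point set of demicontractive mappings*, Positivity, **12**(2008), 269-280.

[12] Ş. Măruşter, *The solution by iteration of nonlinear equations in Hilbert spaces*, Proc. Amer. Math. Soc., **63**(1977), 69-73.

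[13] M. Nilsson, A. Åkerman, P. Giselsson, *Extending Douglas–Rachford splitting for convex optimization*, arXiv:2511.19637, 2025.

[14] M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl., **23**(1968), 139-147.

[15] M. Santamaria, *Sharp convergence of extended Douglas–Rachford splitting with variable relaxation*, arXiv:2611.29137, 2026.

[16] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications (D. Butnariu, Y. Censor, S. Reich, Eds.), Elsevier, 2001, 473-504.

[17] G. Zames, P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6**(1968), 89-108.
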